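\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Defn}{Definition}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rt}{\varnothing}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Lazy-EFCE: extensive-form correlated equilibria in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extensive-form correlated equilibrium (EFCE) is the standard tractable solution concept for general-sum games with imperfect information. Polynomial-time algorithms have been known since 2008. However, their worst-case bounds are at least quadratic in the size $N$ of the game tree, even for two players and a fixed error $\epsilon$. In this paper, we show that nearly linear time suffices. Our algorithm, Lazy-EFCE, is deterministic and computes an $\epsilon$-EFCE of any $m$-player game with perfect recall in $m^2N(\log N/\epsilon)^{O(1/\epsilon)}$ arithmetic operations. The bound does not depend on the depth of the tree or on the number of actions. For the single-trigger approximation used in most earlier work, a variant takes $\tilde O(m^2N/\epsilon^4)$ operations, and coarse correlated equilibria take $\tilde O(m^2N/\epsilon^2)$. All three results are built on the lazy update of Zhou et al., which revises a local strategy only after enough reach probability has accumulated on it.
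\end{abstract}

\section{Introduction}\label{sec:intro}

Many sequential interactions, such as bargaining and auctions, are not zero-sum or involve more than two parties. Nash equilibria of such games are hard to compute, so one turns to correlated solutions. In an extensive-form correlated equilibrium (EFCE) \citep{vsf}, a mediator privately recommends each move at the moment it is to be made, and no player gains by disobeying.

An EFCE can be found in polynomial time by the ellipsoid method \citep{huang}. Since \citet{celli}, a series of faster algorithms has been obtained from regret minimization \citep{morrill,farina22,song,baiphi,anagn23}.

These algorithms do not scale linearly with the game. Those with full feedback traverse the tree in every round, and their bounds on the number of rounds grow at least linearly with $N$ in the worst case. Those that sample pay polynomial factors in the depth and in the number of actions, and both can be of order $N$. To our knowledge, it has been open whether an approximate EFCE of an arbitrary game can be computed in subquadratic time, even with randomization, for two players and a fixed error.

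In this paper, we show that it can be computed in nearly linear time. For every $m$-player game with perfect recall, $N$ nodes and rewards in $[0,1]$, we obtain the following deterministic bounds. The three notions are defined in Sec.~\ref{sec:pre}, and $\tilde O$ hides a fixed power of $\log(N/\epsilon)$.
\begin{center}
\begin{tabular}{lll}
\hline
$\epsilon$-EFCE & $m^2N(\log N/\epsilon)^{O(1/\epsilon)}$ & Thm~\ref{thm:main}\\
trigger $\epsilon$-EFCE & $\tilde O(m^2N/\epsilon^4)$ & Thm~\ref{thm:trigger}\\
$\epsilon$-coarse correlated equilibrium & $\tilde O(m^2N/\epsilon^2)$ & Thm~\ref{thm:main}\\
\hline
\end{tabular}
\end{center}
For fixed $m$, the first bound is $N\,\mathrm{polylog}\,N$ at any fixed $\epsilon$. It stays $N^{1+o(1)}$ as long as $\epsilon=\omega(\log\log N/\log N)$.

Our starting point is Lazy-CFR \citep{zhou}, a method for two-player zero-sum games. It leaves the strategy at an information set unchanged until the probability of reaching it, summed over rounds, passes a threshold. Its analysis weights each local regret by the reach probability of the comparator. There, laziness serves to save time. We use it also to enforce the incentive constraints of an EFCE.

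The reason this works is that a deviating player sees only the recommendations on the way to the current decision. While the lazy strategies on that way are frozen, the deviation looks like a \emph{fixed} comparator at that decision, and a faster copy of the learner can match it. We stack copies of different speeds and let their regrets telescope, following \citet{dagan} and \citet{peng}. Their reduction freezes the whole strategy while the next copy converges, which costs $N^{O(1/\epsilon)}$ in extensive games. We freeze locally, on the clock given by reach probability, so the factor $N$ is paid only once. To handle arbitrary trees, we place one learner on each heavy path and balance its threshold against the cost of updating it.

Sec.~\ref{sec:pre} fixes notation. Sec.~\ref{sec:lazy} develops the lazy learner and bounds its regret. Sec.~\ref{sec:alg} derives the running times, Sec.~\ref{sec:lower} gives simple lower bounds, and Sec.~\ref{sec:related} compares with earlier work. The data structure and the trigger variant are in the appendices.

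\section{Notations and Preliminaries}\label{sec:pre}

We describe a game from the viewpoint of one player, then define the equilibria and relate them to regret.

\subsection{Extensive games}

The input is an explicit game tree with $N\ge2$ nodes, chance moves, and $m$ players with perfect recall. Player $i$ receives $u^i(z)\in[0,1]$ at the terminal history $z$. We let $\pi^c(z)$ be the product of the chance probabilities leading to $z$. Throughout, $0<\epsilon\le1/2$ and
\[
L=\lceil\log_2N\rceil+1 .
\]
Time is measured in arithmetic operations and comparisons on real numbers, as is usual for regret-based solvers.

Fix a player $i$. A \emph{sequence} is either $\rt$ or a pair $(I,a)$ of an information set (infoset) of $i$ and an action there. The \emph{decision tree} of $i$ has root $\rt$, and its nodes are the sequences, the infosets of $i$, and the terminal histories. The parent of $(I,a)$ is $I$. The parent of an infoset or a terminal history is the last sequence of $i$ preceding it, which is well defined by perfect recall. This tree has $O(N)$ nodes, and its leaves are the terminal histories. We write $u\preceq v$ if $u$ is $v$ or an ancestor of $v$, and $u\prec v$ if also $u\neq v$. Let $n(v)$ be the number of leaves $z\succeq v$.

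\begin{Defn}[Plans, environments and budgets]
Consider nonnegative functions on the decision tree.
\begin{itemize}
\item A \emph{plan} $x$ has $x(\rt)=1$, $x(I)=\sum_ax(I,a)$, and $x(c)=x(\sigma)$ for each child $c$ of a sequence $\sigma$.
\item A \emph{budget} $\theta$ has $\theta(I)\ge\theta(I,a)$, and $\theta(\sigma)\ge\sum_c\theta(c)$ over the children $c$ of each sequence $\sigma$.
\item An \emph{environment} $\rho$ is a budget with $\rho(\rt)=1$ for which all these inequalities are equalities.
\end{itemize}
\end{Defn}

A pure strategy assigns an action to every infoset. A random pure strategy has a plan, in which $x(v)$ is the probability that it selects all the actions between $\rt$ and $v$.

Behavior strategies of the other players give an environment. Let $\pi^{-i}(h)$ be the contribution of those players and of chance to the probability of a history $h$. Put $\rho(\rt)=1$, $\rho(z)=\pi^{-i}(z)$ and $\rho(I)=\rho(I,a)=\sum_{h\in I}\pi^{-i}(h)$. To check the equality at $(I,a)$, start from the histories $(h,a)$ with $h\in I$, and run the game until $i$ must move again or the game ends. By perfect recall, the stopping histories are exactly those that form the children of $(I,a)$. The same argument applies at $\rt$. By convexity, mixtures of behavior strategies also give an environment.

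If $i$ randomizes independently of the others, its expected reward is $\ip{x}{w}:=\sum_zx(z)w(z)$, where $w(z)=u^i(z)\rho(z)$.

\subsection{Correlated equilibria}

A \emph{deviation} $\phi$ maps pure strategies of a player to pure strategies. It is \emph{behavioral} \citep{morrill} if the action $\phi(s)(I)$ depends only on the actions $s(J)$ with $J\preceq I$. A \emph{trigger} deviation is the special case given by a sequence $(I,a)$ and a pure strategy $\hat s$. If $s(I)=a$, it replaces $s$ by $\hat s$ on all infosets $J\succeq I$, and otherwise it leaves $s$ alone.

\begin{Defn}[Equilibria]
A distribution over pure profiles $s$ is an $\epsilon$-equilibrium for a class of deviations if
$\mathbb E[u^i(\phi(s^i),s^{-i})-u^i(s)]\le\epsilon$ for every player $i$ and every $\phi$ in the class. We call it an \emph{$\epsilon$-EFCE} for behavioral deviations, a \emph{trigger $\epsilon$-EFCE} for trigger deviations, and an \emph{$\epsilon$-coarse correlated equilibrium} ($\epsilon$-CCE) for constant deviations.
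\end{Defn}

Every pure way of disobeying the mediator of \citet{vsf} is a behavioral deviation, whether or not recommendations continue after a disobedience. So an $\epsilon$-EFCE bounds a player's total gain by $\epsilon$. A trigger $\epsilon$-EFCE, the notion of \citet{farina22} and \citet{baiphi}, bounds the gain from each recommendation separately.

\subsection{Regret minimization}

In round $t$, the player chooses a distribution $\nu_t$ over pure strategies, with plan $x_t$. An adversary then chooses an environment $\rho_t$ and rewards $0\le w_t(z)\le\rho_t(z)$. Write $\phi[\nu]$ for the plan of $\phi(s)$ when $s\sim\nu$. The regret against $\phi$ is
\[
R_T(\phi)=\sum_{t=1}^T\ip{\phi[\nu_t]-x_t}{w_t}.
\]
In self-play, $\rho_t$ and $w_t$ are induced by the distributions of the other players. We use two standard facts.

\begin{Lem}\label{lem:connection}
Suppose that in self-play $R_T(\phi)\le\epsilon T$ for every player and every $\phi$ in a class. Then $\frac1T\sum_t\nu^1_t\otimes\dots\otimes\nu^m_t$ is an $\epsilon$-equilibrium for that class.
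\end{Lem}
\begin{proof}
Given $t$, the players are independent. So the expected gain from $\phi$ is $R_T(\phi)/T$.
\end{proof}

\begin{Lem}[Multiplicative update; see \citealp{prod}]\label{lem:prod}
Let $0<\eta\le1/2$ and $a_j\in[-1,1]$. If $\prod_j(1+\eta a_j)\le U$, then $\sum_ja_j\le\eta\sum_j|a_j|+(\ln U)/\eta$.
\end{Lem}
\begin{proof}
Sum the inequalities $\ln(1+\eta a_j)\ge\eta a_j-\eta^2a_j^2\ge\eta a_j-\eta^2|a_j|$.
\end{proof}

\section{Lazy update and regret upper bound}\label{sec:lazy}

This section concerns one player facing an arbitrary adversary. We first split the regret into local terms that are nested only $L$ deep. We then apply lazy update to these terms at several speeds. The outcome is Thm~\ref{thm:regret}.

\subsection{Counterfactual regret on heavy paths}

At each internal node of the decision tree, call one child with the largest $n(\cdot)$ \emph{heavy} and the other children \emph{light}. The edges to heavy children partition the nodes into \emph{paths} \citep{st}. Each path $P$ ends in a leaf $z_P$. We identify a path with its top node, so that $x(P)$, $n(P)$ and $Q\preceq P$ are defined. The tops are the root and the light children. A light child \emph{hangs from} the path of its parent.

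\begin{Lem}\label{lem:mass}
For every plan $x$, budget $\theta$ and node $v$, the paths $P\succeq v$ satisfy
\[
\sum_{P\succeq v}x(P)\theta(P)\le L\,x(v)\theta(v).
\]
Moreover, at most $L$ paths $P$ satisfy $P\preceq v$.
\end{Lem}
\begin{proof}
At each internal node, the product $x\theta$ is at least its sum over the children. Hence its sum over any antichain in the subtree of $v$ is at most $x(v)\theta(v)$. Group the paths by the number of light edges between the root and their top. Each group is an antichain. There are at most $L$ groups, because a light child has at most half the leaves of its parent.
\end{proof}

For an environment the product is conserved exactly, so
\begin{equation}\label{eq:conserve}
\sum_{z\succeq v}x(z)\rho(z)=x(v)\rho(v).
\end{equation}

The \emph{exits} $E(P)$ of a path are $z_P$ and the light children of the infosets on $P$. They form an antichain, so $|E(P)|\le n(P)$. By induction upward along $P$, every plan satisfies
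\begin{equation}\label{eq:exits}
x(v)=\sum_{e\in E(P),\,e\succeq v}x(e)\qquad\text{for all $v$ on $P$.}
\end{equation}
Conversely, choose a distribution $q_P$ with full support on $E(P)$ for each path. Working from the root, $x(e)=x(P)q_P(e)$ and Eq.~\eqref{eq:exits} determine a positive plan $x$. We identify $q=(q_P)_P$ with the random pure strategy that picks $a$ at $I$ with probability $x(I,a)/x(I)$, independently over infosets. Its plan is $x$.

Let $\cP$ be the set of paths that contain an infoset. Any other path has a single exit and needs no learner.

Given $q$, $\rho$ and $w$, define the counterfactual value $V(v)=\sum_{z\succeq v}x(z)w(z)/x(v)$. For $e\in E(P)$, let $S(P,e)$ be the set of light children of the sequences $\sigma\prec e$ on $P$. These are the places where chance or the other players can divert the play before it arrives at $e$. Define
\[
g(P,e)=V(e)+\sum_{c\in S(P,e)}V(c),\qquad \Delta(P,e)=g(P,e)-V(P).
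\]
The next lemma adapts the decomposition of \citet{zinkevich} to paths.

\begin{Lem}\label{lem:decomp}
We have $0\le g(P,e)\le\rho(P)$ and $\sum_eq_P(e)\Delta(P,e)=0$. For every plan $y$,
\begin{equation}\label{eq:decomp}
\ip{y-x}{w}=\sum_{P\in\cP}\ \sum_{e\in E(P)}y(e)\Delta(P,e).
\end{equation}
\end{Lem}
\begin{proof}
Eq.~\eqref{eq:conserve} gives $0\le V(v)\le\rho(v)$. Walking down $P$ gives $\rho(P)=\rho(e)+\sum_{c\in S(P,e)}\rho(c)$. Together these bound $g$.

If $c$ is a light child of a sequence $\sigma$ on $P$, then by Eq.~\eqref{eq:exits} the exits $e$ with $c\in S(P,e)$ have total weight $y(\sigma)=y(c)$. Therefore
\begin{equation}\label{eq:onepath}
\sum_{e\in E(P)}y(e)\Delta(P,e)=y(z_P)w(z_P)+\sum_{c\text{ hangs from }P}y(c)V(c)-y(P)V(P).
\end{equation}
For $y=x$ the right side is zero by the definition of $V$. This is the second claim, and it shows that $\Delta=0$ on paths outside $\cP$. Now sum Eq.~\eqref{eq:onepath} over all paths. Each leaf ends exactly one path, and each top other than the root hangs from exactly one path. The sum is thus $\ip{y}{w}-V(\rt)=\ip{y-x}{w}$.
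\end{proof}

The following is the only property of behavioral deviations that we need.

\begin{Lem}\label{lem:local}
Let $\phi$ be behavioral and $y=\phi[q]$. Then $y(P)$ depends only on $(q_Q)_{Q\prec P}$. For $e\in E(P)$, the value $y(e)$ depends only on $(q_Q)_{Q\preceq P}$.
\end{Lem}
\begin{proof}
Whether $\phi(s)$ selects all the actions leading to $v$ is determined by the independent actions $s(I)$ with $I\prec v$. If $I$ lies on $Q$, the law of $s(I)$ depends only on $q_Q$, since the factor $x(Q)$ cancels in $x(I,a)/x(I)$. For $v=P$, all such $I$ lie on paths $Q\prec P$. For $v=e$, they lie on paths $Q\preceq P$.
\end{proof}

\subsection{Lazy update at several speeds}

Fix a budget $\theta$ with $\theta(P)\ge1$ on $\cP$, integers $d\ge1$ and $K\ge2$, and a rate $0<\eta\le1/2$. The learner keeps $d$ strategies $q^0,\dots,q^{d-1}$, called \emph{levels}, and plays their uniform mixture. Level $l$ uses the threshold $K^l\theta(P)$ on path $P$. We write $x^l_t$ and $\Delta^l_t$ for the quantities of the previous subsection, computed from $q^l_t$, $\rho_t$ and $w_t$.

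Alg.~\ref{alg:lazy} adds two rules to the threshold rule of \citet{zhou}. Updating a path also updates all paths below it at the same level. It also restarts these paths at all faster levels. The pseudo-code specifies what is computed, and Appendix~\ref{app:impl} shows how to avoid visiting every path.

\begin{algorithm}[t]
\caption{The learner of Lazy-EFCE}\label{alg:lazy}
\begin{algorithmic}[1]
\STATE For all $P\in\cP$ and $0\le l<d$, make $q^l_P$ uniform and set $C_l(P)=0$.
\FOR{$t=1,\dots,T$}
  \STATE Play the uniform mixture $\nu_t$ of $q^0,\dots,q^{d-1}$. Add $\rho_t(P)$ to every counter $C_l(P)$.
  \STATE Set $F_{-1}=\cP$ and $F_d=\emptyset$. For $l=0,\dots,d-1$ in turn, set
  \[F_l=\{P\in\cP:\ \text{some }Q\in F_{l-1}\text{ has }Q\preceq P\text{ and }C_l(Q)\ge K^l\theta(Q)\}.\]
  \FORALL{$0\le l<d$ and $P\in F_l$}
    \STATE Let $r(e)$ be the sum of $\Delta^l_\tau(P,e)$ over the rounds $\tau$ since $C_l(P)$ was last set to $0$.
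    \STATE Multiply each $q^l_P(e)$ by $1+\eta\,r(e)/(3K^l\theta(P))$, and set $C_l(P)=0$.
    \STATE If $P\in F_{l+1}$, make $q^l_P$ uniform.
  \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $F_l^t$ be the set $F_l$ in round $t$. It is closed under descendants in $\cP$, and hence $F^t_l\subseteq F^t_{l-1}$. Cut $\{1,\dots,T\}$ after each round with $P\in F_l^t$, and call the pieces the \emph{$l$-segments} of $P$. Each $(l+1)$-segment is a union of $l$-segments, and there is a single $d$-segment. Two observations follow from the definition of $F_l$.
\begin{itemize}
\item[(A)] During an $l$-segment of $P$, all the distributions $q^l_Q$ with $Q\preceq P$ are constant.
\item[(B)] Call $Q\in F^t_l$ \emph{leading} if it has no strict ancestor in $F^t_l$. For such $Q$, the $l$-segment $J$ of $Q$ ending at $t$ satisfies $\sum_{\tau\in J}\rho_\tau(Q)\ge K^l\theta(Q)$.
\end{itemize}

\begin{Lem}\label{lem:segment}
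Let $0\le l<d$ and $P\in\cP$. Over any $l$-segment of $P$, the sum of $\rho_t(P)$ is at most $3K^l\theta(P)$. The vector $q^l_P$ is always a distribution with full support. For every $(l+1)$-segment $J$ of $P$ and every $e\in E(P)$,
\begin{equation}\label{eq:epoch}
\sum_{t\in J}\Delta^l_t(P,e)\le\eta\sum_{t\in J}\rho_t(P)+\frac{3LK^l\theta(P)}{\eta}.
\end{equation}
\end{Lem}
\begin{proof}
Put $C_{-1}=0$. We claim that $C_l(P)<K^l\theta(P)+C_{l-1}(P)$ at the end of every round. It holds initially. If $P\in F_{l-1}$, then $C_l(P)$ is either below its threshold or is reset. If $P\notin F_{l-1}$, both counters grow by the same amount and neither is reset. So the claim holds, and it gives $C_l(P)<2K^l\theta(P)$. The last round of a segment adds at most $1\le\theta(P)$, which proves the first statement.

By Lem~\ref{lem:decomp}, $|\Delta^l_t(P,e)|\le\rho_t(P)$, so $|r(e)|\le3K^l\theta(P)$. Since $q^l_P$ is constant on the segment, we also have $\sum_eq^l_P(e)r(e)=0$. The update therefore preserves positivity and total mass.

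At the start of $J$, the distribution $q^l_P$ is uniform, so $q^l_P(e)\ge1/N$. The factors applied to it for the $l$-segments in $J$ thus have product at most $N$. Here we include a notional update for a segment cut short by $T$. Lem~\ref{lem:prod} and $\ln N\le L$ give Eq.~\eqref{eq:epoch}.
\end{proof}

\begin{Thm}\label{thm:regret}
Alg.~\ref{alg:lazy} has the following guarantees against any adversary. If $d=1$ and $\phi$ is constant, then
\begin{equation}\label{eq:external}
R_T(\phi)\le\eta LT+3L^2\theta(\rt)/\eta .
\end{equation}
If $d\ge2$ and $\phi$ is behavioral, then
\begin{equation}\label{eq:behavioral}
R_T(\phi)\le\frac Td+\eta LT+\frac{3L^2}{\eta}\Big(K^{d-2}\theta(\rt)+\frac{LT}{K}\Big).
\end{equation}
\end{Thm}
\begin{proof}
For Eq.~\eqref{eq:external}, let $y$ be the plan of the constant deviation. Insert Eq.~\eqref{eq:epoch} with $J=\{1,\dots,T\}$ into Eq.~\eqref{eq:decomp}, and use $\sum_{e\in E(P)}y(e)=y(P)$. Then apply Lem~\ref{lem:mass} to each $\rho_t$ and to $\theta$.

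For Eq.~\eqref{eq:behavioral}, fix $1\le l<d$ and let $y_t=\phi[q^l_t]$. We show that level $l-1$ earns almost as much as this deviation from level $l$.

\emph{Step 1: the comparator is locally constant.} By (A) and Lem~\ref{lem:local}, the numbers $y_t(P)$ and $y_t(e)$ for $e\in E(P)$ are constant on each $l$-segment of $P$. Apply Eq.~\eqref{eq:decomp} to $x^{l-1}_t$, and apply Eq.~\eqref{eq:epoch} for level $l-1$ on each of these segments. This gives
\begin{equation}\label{eq:step1}
\sum_t\ip{y_t-x^{l-1}_t}{w_t}\le\eta\sum_t\sum_{P\in\cP}y_t(P)\rho_t(P)+\frac{3LK^{l-1}}{\eta}\,\Gamma ,
\end{equation}
where $\Gamma$ collects one term for the start of each segment:
\[
\Gamma=\sum_{P\in\cP}y_1(P)\theta(P)+\sum_{t<T}\ \sum_{P\in F^t_l}y_{t+1}(P)\theta(P).
\]
By Lem~\ref{lem:mass}, the double sum in Eq.~\eqref{eq:step1} is at most $LT$.

\emph{Step 2: reach probability pays for the restarts.} Every path in $F^t_l$ lies at or below a leading one. So Lem~\ref{lem:mass} gives
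\[
\Gamma\le L\theta(\rt)+L\sum_{t<T}\ \sum_{Q\text{ leading in }F^t_l}y_{t+1}(Q)\theta(Q).
\]
Let $Q$ be leading in $F^t_l$, and let $J$ be its $l$-segment ending at $t$. At level $l$, no strict ancestor of $Q$ changes during $J$ or at the end of round $t$. By Lem~\ref{lem:local}, $y_{t+1}(Q)=y_\tau(Q)$ for all $\tau\in J$. Hence (B) gives
\[
y_{t+1}(Q)\theta(Q)\le K^{-l}\sum_{\tau\in J}y_\tau(Q)\rho_\tau(Q).
\]
Each pair $(Q,\tau)$ appears in at most one of these sums. By Lem~\ref{lem:mass} once more, $\Gamma\le L\theta(\rt)+L^2T/K^l$. Thus Eq.~\eqref{eq:step1} becomes
\begin{equation}\label{eq:step2}
\sum_t\ip{\phi[q^l_t]-x^{l-1}_t}{w_t}\le\eta LT+\frac{3L^2}{\eta}\Big(K^{l-1}\theta(\rt)+\frac{LT}{K}\Big).
\end{equation}

\emph{Step 3: telescoping.} Since $\nu_t$ is the uniform mixture of the levels,
\[
R_T(\phi)=\frac1d\sum_{l=1}^{d-1}\sum_t\ip{\phi[q^l_t]-x^{l-1}_t}{w_t}+\frac1d\sum_t\ip{\phi[q^0_t]-x^{d-1}_t}{w_t}.
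\]
By Eq.~\eqref{eq:conserve}, every plan earns between $0$ and $1$ per round, so the last term is at most $T/d$. Eq.~\eqref{eq:step2} bounds the others.
\end{proof}

\begin{Cor}\label{cor:rounds}
Let $d=\lceil2/\epsilon\rceil$, $\eta=\epsilon/(4L)$ and $K=\lceil96L^4/\epsilon^2\rceil$. If $T\ge K^{d-1}\theta(\rt)$, then $R_T(\phi)\le\epsilon T$ for every behavioral $\phi$.
\end{Cor}
\begin{proof}
The three terms of Eq.~\eqref{eq:behavioral} are at most $\epsilon T/2$, $\epsilon T/4$ and $6L^3T/(\eta K)\le\epsilon T/4$.
\end{proof}

\emph{\textbf{The number of rounds}}: \citet{zhou} measure a decision tree by $\xi=\max_x\sum_Ix(I)$, where $x$ ranges over plans. Take $\theta(z)=0$ at leaves, $\theta(I)=1+\max_a\theta(I,a)$ at infosets, and $\theta(\sigma)=\sum_c\theta(c)$ at sequences. This is a budget with $\theta\ge1$ on $\cP$ and $\theta(\rt)=\xi$. So the average regret against all behavioral deviations is at most $\epsilon$ after
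\begin{equation}\label{eq:xi}
\xi\,(\log N/\epsilon)^{O(1/\epsilon)}
\end{equation}
rounds. To minimize time rather than rounds, we use another budget.

\section{Lazy-EFCE}\label{sec:alg}

Updating a path $P$ will cost about $n(P)$ operations. The thresholds must be large enough to pay for this, but they must form a budget with a small value at the root. The balanced weights used for exploration by \citet{baibal} and \citet{fiegel} meet both needs when they are computed from leaf counts.

Set $\mu(\rt)=1$ and $\theta(\rt)=n(\rt)$. For a child $c$ of $v$, set
\begin{equation}\label{eq:balanced}
(\mu(c),\theta(c))=
\begin{cases}
\big(\mu(v)\,n(c)/n(v),\ \theta(v)\big)&\text{if $v$ is an infoset,}\\
\big(\mu(v),\ \theta(v)\,n(c)/n(v)\big)&\text{if $v$ is a sequence.}
\end{cases}
\end{equation}
Then $\mu$ is a plan, $\theta$ is a budget, and $\mu(v)\theta(v)=n(v)$ at every node. In particular $1\le\theta(v)\le N$.

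Lazy-EFCE is self-play in which each player runs Alg.~\ref{alg:lazy} with this budget on its own decision tree. We say that a player \emph{touches} the leaf $z$ in round $t$ if $P\preceq z$ for some $P$ in that player's set $F^t_0$.

\begin{Lem}\label{lem:touch}
In $T$ rounds, each player touches at most $LT$ leaves, counted with repetition across rounds.
\end{Lem}
\begin{proof}
The number touched in round $t$ is the sum of $n(Q)$ over the leading paths of $F^t_0$. Let $J$ be the $0$-segment of such a path ending at $t$. By (B),
\[
n(Q)=\mu(Q)\theta(Q)\le\sum_{\tau\in J}\mu(Q)\rho_\tau(Q).
\]
The total is therefore at most $\sum_\tau\sum_Q\mu(Q)\rho_\tau(Q)$. Since $\mu$ is a plan, Lem~\ref{lem:mass} bounds this by $LT$.
\end{proof}

\begin{Lem}\label{lem:time}
For $T\ge N$, the first $T$ rounds of Lazy-EFCE can be carried out exactly in $O(m^2TL^2(d+L))$ operations. The output is a data structure that samples the distribution of Lem~\ref{lem:connection} in $O(mN\log T)$ operations, together with the probability of every terminal history under that distribution.
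\end{Lem}
\begin{proof}
Appendix~\ref{app:impl} gives an implementation that spends $O(mL(d+L))$ operations per touched leaf, $O(m)$ more per round, and $O(mNL(d+L))$ at the start. It also describes the output. By Lem~\ref{lem:touch}, the players touch at most $mLT$ leaves in all.
\end{proof}

\begin{Thm}\label{thm:main}
For every $m$-player game with perfect recall and $N$ nodes, Lazy-EFCE deterministically computes an $\epsilon$-EFCE in $m^2N(\log N/\epsilon)^{O(1/\epsilon)}$ operations. With one level, it computes an $\epsilon$-CCE in $O(m^2N\log^6N/\epsilon^2)$ operations.
\end{Thm}
\begin{proof}
For the EFCE, use the parameters of Cor~\ref{cor:rounds} and $T=NK^{d-1}$. For the CCE, use $d=1$, $\eta=\epsilon/(2L)$ and $T=\lceil12L^3N/\epsilon^2\rceil$, so that Eq.~\eqref{eq:external} is at most $\epsilon T$. In both cases apply Lem~\ref{lem:connection} and Lem~\ref{lem:time}.
\end{proof}

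\emph{\textbf{Trigger deviations}}: For the trigger notion, the exponential dependence on $1/\epsilon$ can be removed. A trigger that is rarely reached cannot cause much regret. We therefore apply the threshold rule a second time, and start learning for a group of triggers only after its reach probability has accumulated. At most $\tilde O(1/\epsilon)$ groups ever qualify, and a single level handles all of them.

\begin{Thm}\label{thm:trigger}
For every $m$-player game with perfect recall and $N$ nodes, a trigger $\epsilon$-EFCE can be computed deterministically in $\tilde O(m^2N/\epsilon^2+mN/\epsilon^4)$ operations, with output as in Lem~\ref{lem:time}.
\end{Thm}
\begin{proof}
The algorithm and its analysis are in Appendix~\ref{app:trigger}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Two elementary examples show that, for fixed $m$ and $\epsilon<1/2$, Thm~\ref{thm:main} and Eq.~\eqref{eq:xi} are optimal in the worst case up to powers of $\log N$. The second is a simple case of the construction of \citet{zhou}.

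\begin{Lem}
Let $\epsilon<1/2$. Computing an $\epsilon$-CCE, and hence an $\epsilon$-EFCE, requires reading $\Omega(N)$ rewards, even with bounded-error randomization. For each integer $\xi\ge1$, there is a decision tree with that value of $\xi$ on which no learner guarantees regret at most $\epsilon T$ for any $T\le\xi$.
\end{Lem}
\begin{proof}
Let one player choose among $N-1$ actions, of which one pays $1$ and the others pay $0$. An $\epsilon$-CCE puts probability above $1/2$ on the paying action, so computing it solves unstructured search.

Next, let the root have $\xi$ infosets as children, each with two actions. In round $t\le\xi$, the adversary sends the play to the $t$-th infoset and pays $1$ for one of its actions, chosen uniformly. The learner earns $T/2$ in expectation, while some pure strategy earns $T$.
\end{proof}

With a single infoset, behavioral regret is swap regret and $\xi=1$. \citet{dagan} and \citet{peng} show that $\mathrm{poly}(\log N,1/\epsilon)$ rounds do not suffice for average swap regret $\epsilon$ over $N$ actions. So the second factor of Eq.~\eqref{eq:xi} cannot be made polynomial. This concerns online learning only. We leave open whether an offline algorithm can find an $\epsilon$-EFCE, rather than a trigger $\epsilon$-EFCE, in $N\,\mathrm{poly}(m,\log N,1/\epsilon)$ operations.

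\section{Related work}\label{sec:related}

Let $X$, $A$ and $D$ bound a player's number of infosets, the number of actions, and the depth. \citet{celli} and \citet{farina22} gave the first uncoupled dynamics for EFCE, and \citet{morrill} developed a framework for general behavioral deviations. \citet{anagn23} reach a trigger $\epsilon$-EFCE at the rate $O(\log T/T)$, with polynomial factors in the size of the game and a traversal in every round. Their method and the ellipsoid method remain preferable for very small $\epsilon$.

The closest bounds to ours come from sampling. \citet{song} learn an EFCE from $\mathrm{poly}(D)\,\tilde O(XA^2/\epsilon^2)$ episodes, and \citet{baiphi} learn a trigger EFCE from $\mathrm{poly}(D)\,\tilde O(XA/\epsilon^2)$ episodes. \citet{baibal} give a bound of the latter form for CCE. These algorithms need only bandit feedback, and their sample counts are nearly linear in shallow games with few actions. They are randomized, and the counts are not nearly linear for general trees. Our bounds are on total time, and contain neither $D$ nor $A$.

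\citet{dagan} and \citet{peng} compute normal-form correlated equilibria, a stronger notion, in $(N/\epsilon)^{O(1/\epsilon)}$ time. The stack of restarted learners and the telescoping in Step 3 of Thm~\ref{thm:regret} are theirs, and on a single infoset Alg.~\ref{alg:lazy} is essentially their algorithm. Steps 1 and 2 are what remove $1/\epsilon$ from the exponent of $N$. They rely on Lem~\ref{lem:local}, which fails for deviations that see the entire recommended strategy. For recent work on the complexity of the stronger notion, see \citet{anagn26} and \citet{cheval}.

Updating by accumulated reach probability, and analyzing the resulting segments with the comparator's reach as weight, are due to \citet{zhou}. Their running-time bound is for zero-sum games with full trees and infosets of equal size. Treating a heavy path as one simplex is an instance of the scaled extension of \citet{farina19}. A centroid-based decomposition was used to reduce depth in bandit problems by \citet{maiti}. The local learner in Appendix~\ref{app:trigger} is the time-selection learner of \citet{blum}. Time selection was brought to extensive games by \citet{morrill} and is also used by \citet{song}.

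\appendix

\section{The details of implementation}\label{app:impl}

We must obtain sums over segments, and notice when a counter passes its threshold, without visiting idle paths. An \emph{accumulator} represents a quantity that changes only occasionally. It stores the current value, the round of the last change, and the sum up to that round. Changing the value and reading the sum up to the present both take $O(1)$ operations.

\paragraph{Stored data.}
For each path $P$, list the light children hanging from it, from top to bottom, followed by $z_P$. This list has at most $n(P)$ entries. Each player stores the following.
\begin{enumerate}
\item The ratio $x^l(c)/x^l(P)$, for every level $l$ and every entry $c$ in the list of $P$. By Eq.~\eqref{eq:exits}, these ratios depend only on $q^l_P$, and one pass over the list computes them.
\item Accumulators for $w(z)$ at every leaf, and for
\[
V^l(P)=\sum_{z\succeq P}\frac{x^l(z)}{x^l(P)}\,w(z),\qquad
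\rho(P)=\sum_{z\succeq P}\frac{x^0(z)}{x^0(P)}\,\rho(z)
\]
at every path. The second identity is Eq.~\eqref{eq:conserve}. Each leaf remembers its current summands, of which there are at most $(d+1)L$.
\item For each $P\in\cP$ and each $l$, the readings taken at the start of the current $l$-segment from the accumulators of $\rho(P)$ and of $V^l(c)$, for $c$ in the list of $P$. Here $V^l(z_P)=w(z_P)$. From these, $C_l(P)$ is available in $O(1)$ operations. One pass over the list gives the segment sums of $g^l(P,e)$ for all exits, and hence all $r(e)$, in $O(n(P))$ operations.
\item A priority queue on $\cP$. A key set at the end of round $t$ equals $t+(\theta(P)-C_0(P))/\rho_{t+1}(P)$, or $\infty$ if the denominator is zero. This is the time at which $C_0(P)$ reaches its threshold if $\rho(P)$ does not change.
\end{enumerate}

\paragraph{Updating the strategies.}
After round $t$, each player removes the keys that are at most $t$. These belong exactly to the paths with $C_0(P)\ge\theta(P)$. A search in the tree of paths, skipping subtrees already marked, finds all their descendants. There is one such descendant per touched leaf. This yields $F_0$, and a top-down pass for each level yields $F_1,\dots,F_{d-1}$.

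Updating $q^l_P$ and items 1 and 3 takes $O(d\,n(P))$ operations for each $P\in F_0$. By Lem~\ref{lem:mass}, $\sum_{P\in F_0}n(P)$ is at most $L$ times the number of touched leaves. So this stage costs $O(dL)$ per touched leaf, plus $O(L)$ per removed key.

\paragraph{Refreshing the leaves.}
Once all players have updated, we refresh each leaf $z$ touched by any of them. For each player $j$ and level $l$, multiplying at most $L$ stored ratios from the bottom up gives $x^{j,l}(z)/x^{j,l}(P)$ for all paths $P\preceq z$. The root path gives $x^{j,l}(z)$ itself. Prefix and suffix products then give
\[
\rho^j(z)=\pi^c(z)\prod_{k\ne j}\Big(\frac1d\sum_lx^{k,l}(z)\Big),\qquad w^j(z)=u^j(z)\rho^j(z)
\]
for all $j$. We replace the summands of $z$ in the accumulators of every player. Finally, we recompute the keys of all paths above refreshed leaves, which include all removed paths. The cost is $O(mdL)$ arithmetic operations and $O(mL)$ queue operations per leaf, that is, $O(mL(d+L))$.

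A summand of $z$ depends only on distributions at paths $P\preceq z$ in the various decision trees. It cannot change unless some player touches $z$. Hence all accumulators and keys are exact in the next round. To initialize, we build the decision trees by one traversal per player and refresh every leaf once.

\paragraph{The output.}
We record each new $q^l_P$ with its round, at no extra asymptotic cost. To sample, draw $t$ uniformly and draw an independent uniform level for each player. Find each $q^l_{P}$ of round $t$ by binary search, and draw the actions. One more accumulator per leaf, holding $\pi^c(z)\prod_k\big(\frac1d\sum_lx^{k,l}(z)\big)$, gives the probabilities of the terminal histories. This completes the proof of Lem~\ref{lem:time}.

\section{Proof of Thm \ref{thm:trigger}}\label{app:trigger}

We use one level, the budget of Eq.~\eqref{eq:balanced}, and the sets $F_0$ of Alg.~\ref{alg:lazy}. Only the rule for choosing $q_P$ changes. Observations (A) and (B), Lem~\ref{lem:touch}, and the bound $3\theta(P)$ on the sum of $\rho_t(P)$ over a segment do not depend on that rule. Set
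\[
\delta=\frac{\epsilon}{6L^2},\qquad\eta=\frac{\epsilon}{3L^2},\qquad B=1+\frac{L^2}{\delta},\qquad T=\Big\lceil\frac{27L^4N\ln(BN)}{\epsilon^2}\Big\rceil .
\]

\paragraph{Opening blocks lazily.}
Order the exits of $P\in\cP$ from top to bottom and build a balanced binary tree over them. Its nodes, viewed as sets of exits, are the \emph{blocks} of $P$. There are fewer than $2n(P)$ blocks, and each exit lies in at most $L$ of them. For an infoset $I$ on $P$, the exits $e\succeq(I,a)$ form a singleton if $(I,a)$ is light and a suffix if it is heavy. In either case they are a disjoint union of at most $L$ blocks.

For a block $b$ of $P$, let $x_t(b)=\sum_{e\in b}x_t(e)$. Its \emph{load} is the sum of $x_t(b)\rho_t(P)$ over the rounds so far. Whenever $P$ is updated, we permanently \emph{open} its blocks of load at least $\delta T$. We also keep a dummy block $b_0$, which is open from the start, has $x_t(b_0)=1$, and is treated as belonging to a strict ancestor of every path.

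By Lem~\ref{lem:mass}, the loads of all real blocks together grow by at most $L^2$ per round. So at most $B$ blocks are ever open. Also, over the rounds in which a block $b$ of $P$ is not yet open,
\begin{equation}\label{eq:closed}
\sum_tx_t(b)\rho_t(P)\le\delta T+3\theta(P)\le2\delta T .
\end{equation}

\paragraph{The local learner.}
An open block is \emph{relevant} to $Q\in\cP$ if it belongs to $Q$ or to a strict ancestor of $Q$. For such a block $b$ and for $f\in E(Q)$, put
\[
\lambda_t(b,f)=\begin{cases}x_t(Q)\mathbf 1[f\in b]&\text{if $b$ belongs to $Q$,}\\ x_t(b)&\text{if $b$ belongs to a strict ancestor.}\end{cases}
\]
These numbers depend only on the distributions at strict ancestors of $Q$. For $e\in E(Q)$, define
\[
r_t(Q,b,e)=\sum_{f\in E(Q)}\lambda_t(b,f)\,q_{Q,t}(f)\,\big(g_t(Q,e)-g_t(Q,f)\big).
\]
In the analysis we use the same formulas before $b$ opens. By Lem~\ref{lem:decomp},
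\begin{equation}\label{eq:rsize}
|r_t(Q,b,e)|\le x_t(b)\rho_t(Q)\le\rho_t(Q).
\end{equation}

Path $Q$ keeps a weight $W(b,e)$ for each relevant $b$ and each $e\in E(Q)$, equal to $1$ when $b$ opens. At the end of a segment of $Q$, each existing weight is multiplied by $1+\eta\sum_tr_t(Q,b,e)/(3\theta(Q))$, with the sum taken over the segment. The paths of $F_0$ then choose their new distributions from the top down. With the new values of $\lambda$, let
\[
\Lambda(f,e)=\sum_{b\text{ relevant}}\lambda(b,f)W(b,e),
\]
and let $q_Q$ be the stationary distribution of the continuous-time chain with rates $\Lambda$:
\begin{equation}\label{eq:stationary}
\sum_fq_Q(f)\Lambda(f,e)=q_Q(e)\sum_f\Lambda(e,f)\qquad\text{for all }e\in E(Q).
\end{equation}
Because of $b_0$, all rates are positive. So $q_Q$ is unique and has full support. Initially it is uniform.

During a segment of $Q$, the relevant blocks, $\lambda$, $W$ and $q_Q$ are all constant, since updating an ancestor also updates $Q$. Eq.~\eqref{eq:stationary} gives $\sum_{b,e}W(b,e)r_t(Q,b,e)=0$ in every round. The total weight at $Q$ therefore changes only when a block opens, and it never exceeds $BN$. We apply Lem~\ref{lem:prod}, with a notional update for the last segment. Over the rounds in which $b$ is open, it gives
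\begin{equation}\label{eq:open}
\sum_tr_t(Q,b,e)\le\eta\sum_t\rho_t(Q)+\frac{3\theta(Q)\ln(BN)}{\eta}.
\end{equation}

\paragraph{The regret.}
Fix a trigger deviation $\phi$ with sequence $\sigma=(I,a)$ and strategy $\hat s$, and let $P$ be the path containing $I$. The actions of $\hat s$ above $I$ are irrelevant, so we may assume that its $0/1$ plan $\hat y$ has $\hat y(I)=1$. The plan of the deviation is
\[
y_t(v)=x_t(v)\mathbf 1[v\not\succeq\sigma]+x_t(\sigma)\,\hat y(v)\mathbf 1[v\succ I].
\]
Let $\mathcal Q$ consist of $P$ and of the paths $Q\in\cP$ with $Q\succ I$ and $\hat y(Q)=1$. Each $Q\in\mathcal Q$ has a unique exit $e_Q$ with $\hat y(e_Q)=1$, and $e_P\succ I$.

We evaluate Eq.~\eqref{eq:decomp} for $y_t$. Consider first a path $Q\ne P$. Either all of its exits satisfy $e\succeq\sigma$ or none does. Since $\sum_ex_t(e)\Delta_t(Q,e)=0$, the first term of $y_t$ contributes nothing. An exit of $Q$ satisfies $e\succ I$ only if $Q\succ I$. So the second term contributes $x_t(\sigma)\Delta_t(Q,e_Q)$ if $Q\in\mathcal Q$, and nothing otherwise. The path $P$ contributes
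\[
x_t(\sigma)\Delta_t(P,e_P)-\sum_{f\in E(P),\,f\succeq\sigma}x_t(f)\Delta_t(P,f)
=\sum_{f\in E(P),\,f\succeq\sigma}x_t(f)\big(g_t(P,e_P)-g_t(P,f)\big).
\]
Partition the exits $f\succeq\sigma$ of $P$ into blocks $b_1,\dots,b_k$ with $k\le L$. Then $x_t(\sigma)=\sum_jx_t(b_j)$, and so
\[
R_T(\phi)=\sum_{j=1}^k\ \sum_{t=1}^T\ \sum_{Q\in\mathcal Q}r_t(Q,b_j,e_Q).
\]
Lem~\ref{lem:mass}, applied to $\hat y$ at the node $P$, gives $\sum_{Q\in\mathcal Q}\rho_t(Q)\le L\rho_t(P)$ and $\sum_{Q\in\mathcal Q}\theta(Q)\le LN$. By Eqs.~\eqref{eq:closed} and \eqref{eq:rsize}, the rounds before $b_j$ opens contribute at most $2L\delta T$. By Eq.~\eqref{eq:open}, the other rounds contribute at most $\eta LT+3LN\ln(BN)/\eta$. Hence
\[
R_T(\phi)\le2L^2\delta T+\eta L^2T+\frac{3L^2N\ln(BN)}{\eta}\le\epsilon T ,
\]
and Lem~\ref{lem:connection} gives a trigger $\epsilon$-EFCE.

\paragraph{The running time.}
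Appendix~\ref{app:impl} supplies the segment sums of $g_t(Q,\cdot)$ and $\rho_t(Q)$ in $O(m^2TL^3)$ operations overall. In addition, each path stores $x(Q)$ and the values $x(b)$ of its blocks, which change only when it is updated. Updating the loads and weights of $Q$ then takes $O(B\,n(Q))$ operations.

It remains to solve Eq.~\eqref{eq:stationary} in $O(B^2n(Q))$ operations. If $|E(Q)|\le B$, form $\Lambda$ and use Gaussian elimination. Otherwise we use its low rank. Put $W(b)=\sum_eW(b,e)$ and $o(e)=\sum_b\lambda(b,e)W(b)>0$, and form the matrix on relevant blocks
\[
H(b,b')=\sum_{e\in E(Q)}\frac{W(b,e)}{W(b)}\cdot\frac{\lambda(b',e)W(b')}{o(e)} .
\]
It is stochastic and its column $b_0$ is positive, so it has a unique stationary distribution $\beta$. Finding $H$ and $\beta$ takes $O(B^2|E(Q)|+B^3)=O(B^2n(Q))$ operations. Let
\[
\tilde q(e)=\frac1{o(e)}\sum_b\beta(b)\frac{W(b,e)}{W(b)} .
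\]
The identity $\beta H=\beta$ says that $\sum_f\lambda(b,f)\tilde q(f)=\beta(b)/W(b)$ for every $b$. Therefore $\sum_f\tilde q(f)\Lambda(f,e)=\tilde q(e)o(e)$, which is Eq.~\eqref{eq:stationary}. Normalizing $\tilde q$ gives $q_Q$.

By Lem~\ref{lem:mass} and Lem~\ref{lem:touch}, the sum of $n(Q)$ over all updates of one player is at most $L^2T$. The total cost is thus $O(m^2TL^3+mB^2L^2T)=\tilde O(m^2N/\epsilon^2+mN/\epsilon^4)$. \qed

\end{document}
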